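# A Short Convergence Proof for ADMM with Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan and Cannon showed that the Alternating Direction Method of Multipliers (ADMM) converges when a parameter in the constraints is replaced at every iteration by its latest estimate. In this paper we give a short, self-contained proof of their theorem. The cost is the sum of a closed proper convex function and a convex quadratic restricted to a polyhedron whose right-hand side is affine in the parameter. Assuming that a saddle point exists, that the estimated polyhedra are non-empty and uniformly bounded, and that the estimation errors are almost surely summable, we prove almost sure convergence of the iterates, objective values and primal residual. The proof consists of one inequality for subgradients and one Lyapunov function. It needs neither multi-parametric quadratic programming nor splitting operators, and the optimal multiplier need not be unique.

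*Keywords:* Convex optimisation, ADMM, uncertain systems, Lyapunov methods.

## 1. INTRODUCTION

When the data of an optimisation problem come from an estimator, the solver can be started at once and supplied with better estimates as they arrive. Each iteration then addresses a slightly different problem, and convergence has to be proved afresh. In this paper we ask how little is needed for such a proof in the case of ADMM.

The problem to be solved is

$$\min_{x,z}\ f_{\bar p}(x)+g(z)\quad\text{subject to}\quad x-z=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex and, for $p\in\mathbb R^m$,

$$f_p(x)=\phi(x)+\mathcal I_{\mathcal C(p)}(x),\qquad \phi(x)=\tfrac12x^\intercal Qx+c^\intercal x, \tag{2a}$$

$$\mathcal C(p)=\{x\mid Ax\le b+Dp\}, \tag{2b}$$

with $Q\succeq0$. The true parameter $\bar p$ is unknown, and iteration $k$ uses a random estimate $\hat p^k=\bar p+\delta^k$ in its place.

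Pan and Cannon (2023, Theorem 3) prove convergence of the objective values, dual variables and primal residual when the errors $\delta^k$ are summable and the sets $\mathcal C(\hat p^k)$ are non-empty and uniformly bounded. They rewrite ADMM as a Douglas-Rachford iteration, and use the piecewise affine solution of a multi-parametric quadratic program (mp-QP; Bemporad et al., 2002) to show that its operator is perturbed by $O(\|\delta^k\|)$. Firm non-expansiveness then drives the fixed point residual to zero. A compactness argument, which uses uniqueness of the multiplier, transfers this to the original variables.

Eckstein and Bertsekas (1992, Theorem 8) show that ADMM tolerates summable errors in the solutions of its subproblems, and Yen (1995) shows that the projection onto a polyhedron is Lipschitz continuous in the right-hand side. Combining the two gives the shortest route to convergence that we know from the literature. Its brevity comes from the citations, since a full account must still contain both a sensitivity theorem for quadratic programs and the theory of inexact splitting.

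Related problems are handled in the same way. Liang et al. (2016) analyse time-varying fixed point iterations by treating the variation of the operator as an error term. Ahmadi et al. (2015) combine an augmented Lagrangian method with parameter learning, under a Lipschitz-type assumption on the solution sets of the subproblems.

All of these convergence arguments compare the step that is taken with the step that exact data would have produced, and so they must control how a *minimiser* moves with the data. We avoid this comparison. The classical proof for exact ADMM only tests subgradient inequalities against a fixed saddle point, and we show in a few lines that a change of parameter affects these *inequalities* by an amount linear in $\|\delta^k\|$ (Lemma 1). A scalar weight on the classical Lyapunov function absorbs this amount (Lemma 2), after which the proof ends as it does for exact data (Theorem 3).

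The ingredients are classical, and our contribution is to combine them so that the sensitivity analysis disappears. Lemma 1 is a dual form of the error bound of Hoffman (1952), and its constant, like that of Pan and Cannon, is a maximum over sets of independent constraints. The algebra in Lemma 2 for $\delta^k=0$ goes back to Lions and Mercier (1979), and working directly with the optimality conditions follows Boyd et al. (2010, Appendix A) and Svaiter (2018). The weight is the device of Robbins and Siegmund (1971). Measuring errors in the monotonicity inequality, rather than in the iterate, is an idea found in Burachik et al. (1997).

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $B_r(0)$ for the open ball of radius $r$ about the origin. The indicator function $\mathcal I_{\mathcal C}$ equals $0$ on $\mathcal C$ and $+\infty$ elsewhere. We write $\xi\in\partial F(x)$ if $F(x)$ is finite and $F(y)\ge F(x)+\xi^\intercal(y-x)$ for all $y$. The rows of $A$ are $a_i^\intercal$, and $A_J$, $D_J$ consist of the rows of $A$, $D$ indexed by $J$. We abbreviate $\bar f=f_{\bar p}$, $f^k=f_{\hat p^k}$, $\bar{\mathcal C}=\mathcal C(\bar p)$ and $\mathcal C^k=\mathcal C(\hat p^k)$.

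## 2. PROBLEM FORMULATION

For a penalty parameter $\gamma>0$, the augmented Lagrangian of (1) is

$$\bar f(x)+g(z)+\lambda^\intercal(x-z)+\frac1{2\gamma}\|x-z\|^2. \tag{3}$$

Its saddle points are the triples $(x^*,x^*,\lambda^*)$ with

$$-\lambda^*\in\partial\bar f(x^*),\qquad\lambda^*\in\partial g(x^*), \tag{4}$$

and we refer to the pair $(x^*,\lambda^*)$ itself as a saddle point. For any such pair, $\lambda^*$ is an optimal dual variable and the optimal value of (1) is $\text{obj}^*=\phi(x^*)+g(x^*)$.

For a closed proper convex function $F$, the point $x=\mathbf{prox}_{\gamma F}(v)$ is the minimiser of $\gamma F(x)+\frac12\|x-v\|^2$, and it is characterised by $v-x\in\gamma\,\partial F(x)$.

Beyond these basic facts, the proof uses only the following form of Farkas' lemma (Schrijver, 1986, Theorem 7.1).

**(F)** *Let $\nu$ and finitely many vectors $a_i$ be given in $\mathbb R^n$. If $\nu^\intercal d\le0$ whenever $a_i^\intercal d\le0$ for all $i$, then $\nu$ is a non-negative combination of a linearly independent (possibly empty) subset of the $a_i$.*

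## 3. CONVERGENCE UNDER PARAMETRIC UNCERTAINTY

Starting from any $z^0,u^0\in\mathbb R^n$, the ADMM-PU algorithm of Pan and Cannon (2023) computes

$$x^{k+1}=\mathbf{prox}_{\gamma f^k}(z^k-u^k), \tag{5a}$$

$$z^{k+1}=\mathbf{prox}_{\gamma g}(x^{k+1}+u^k), \tag{5b}$$

$$u^{k+1}=u^k+x^{k+1}-z^{k+1}. \tag{5c}$$

Its dual variable is $\lambda^k=u^k/\gamma$ and its objective value is $\text{obj}^k=\phi(x^k)+g(z^k)$.

Replacing $(Q,c,g,\gamma)$ by $(\gamma Q,\gamma c,\gamma g,1)$ leaves (5) unchanged and multiplies objective values and dual variables by $\gamma$. We therefore take $\gamma=1$ in the lemmas and proofs. With $s^k:=x^{k+1}-z^k$, the iteration then reads

$$-\lambda^k-s^k\in\partial f^k(x^{k+1}), \tag{6a}$$

$$\lambda^{k+1}\in\partial g(z^{k+1}), \tag{6b}$$

$$z^{k+1}+\lambda^{k+1}=z^k+\lambda^k+s^k. \tag{6c}$$

Our first lemma says that a subgradient inequality for one parameter value remains nearly valid for another.

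**Lemma 1.** There is a constant $h\ge0$, depending only on $A$ and $D$, such that if $\xi\in\partial f_p(x)$ and $y\in\mathcal C(p')$, then

$$\phi(y)\ge\phi(x)+\xi^\intercal(y-x)-h\,\|\xi-\nabla\phi(x)\|\,\|p'-p\|. \tag{7}$$

**Proof.** Let $\nu:=\xi-\nabla\phi(x)$. Suppose that $a_i^\intercal d\le0$ for every constraint of $\mathcal C(p)$ that is active at $x$. For small $t>0$ we have $x+td\in\mathcal C(p)$, so $\phi(x+td)-\phi(x)\ge t\,\xi^\intercal d$. Dividing by $t$ and letting $t\downarrow0$ gives $\nu^\intercal d\le0$.

By (F), $\nu=A_J^\intercal\mu$ with $\mu\ge0$, where the rows of $A_J$ are active at $x$ and linearly independent. If $J$ is empty then $\nu=0$. Otherwise $\mu=(A_JA_J^\intercal)^{-1}A_J\nu$, and

$$\nu^\intercal(y-x)=\mu^\intercal(A_Jy-A_Jx)\le\mu^\intercal D_J(p'-p).$$

Choose $h\ge0$ to bound $\|D_J^\intercal(A_JA_J^\intercal)^{-1}A_J\|$ over the finitely many non-empty sets $J$ of independent rows. In both cases $\nu^\intercal(y-x)\le h\|\nu\|\|p'-p\|$. Substituting this into the convexity inequality $\phi(y)\ge\phi(x)+(\xi-\nu)^\intercal(y-x)$ gives (7). □

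The hypotheses for convergence are as follows.

**Assumption 1.**

(a) For some finite $r$, every $\mathcal C^k$ is non-empty and contained in $B_r(0)$.

(b) $\sum_{k=0}^\infty\|\delta^k\|<\infty$ almost surely (a.s.).

(c) A saddle point (4) exists.

The analysis is pathwise, so we fix a realisation for which the sum in (b) is finite. We next construct a Lyapunov function for each saddle point.

**Lemma 2.** Under Assumption 1, let $(x^*,\lambda^*)$ be any saddle point and let $e^k:=(z^k-x^*)+(\lambda^k-\lambda^*)$. There is a constant $\kappa\ge0$ such that

$$V^k:=\big(1+\|e^k\|^2\big)\exp\Big(\kappa\sum_{i\ge k}\|\delta^i\|\Big) \tag{8}$$

satisfies, for all $k\ge1$,

$$\|z^k-x^*\|^2+\|\lambda^k-\lambda^*\|^2\le V^k-1, \tag{9a}$$

$$V^{k+1}+\|s^k\|^2\le V^k. \tag{9b}$$

**Proof.** Write $\alpha=z^k-x^*$ and $\beta=\lambda^k-\lambda^*$. Since $\lambda^k\in\partial g(z^k)$ and $\lambda^*\in\partial g(x^*)$, adding the two subgradient inequalities gives $\alpha^\intercal\beta\ge0$. Hence $\|\alpha\|^2+\|\beta\|^2\le\|e^k\|^2$, which proves (9a).

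Apply Lemma 1 to (6a) with any $y\in\bar{\mathcal C}$, and to (4) with the point $x^{k+1}\in\mathcal C^k$:

$$\phi(y)\ge\phi(x^{k+1})+(\lambda^k+s^k)^\intercal(x^{k+1}-y)-h\|\nu^k\|\|\delta^k\|, \tag{10a}$$

$$\phi(x^{k+1})\ge\phi(x^*)-\lambda^{*\intercal}(x^{k+1}-x^*)-h\|\nu^*\|\|\delta^k\|. \tag{10b}$$

Here $\nu^k:=z^k-\lambda^k-x^{k+1}-\nabla\phi(x^{k+1})$ and $\nu^*:=-\lambda^*-\nabla\phi(x^*)$. By Assumption 1(a), $x^{k+1}$ and $\nabla\phi(x^{k+1})$ are bounded, while $\|\alpha\|+\|\beta\|\le2\|e^k\|\le1+\|e^k\|^2$. So there is a $\kappa$, independent of $k$, with

$$2h\big(\|\nu^k\|+\|\nu^*\|\big)\le\kappa\big(1+\|e^k\|^2\big).$$

Setting $y=x^*$, adding (10a) and (10b), and using $x^{k+1}-x^*=\alpha+s^k$, we obtain

$$2(\alpha+s^k)^\intercal(\beta+s^k)\le\kappa\|\delta^k\|\big(1+\|e^k\|^2\big).$$

By (6c), $e^{k+1}=\alpha+\beta+s^k$, so the left side equals

$$\|e^{k+1}\|^2-\|e^k\|^2+\|s^k\|^2+2\alpha^\intercal\beta.$$

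Dropping $2\alpha^\intercal\beta\ge0$ and using $1+t\le\exp(t)$ yields

$$1+\|e^{k+1}\|^2+\|s^k\|^2\le\big(1+\|e^k\|^2\big)\exp\big(\kappa\|\delta^k\|\big).$$

Multiplying by $\exp(\kappa\sum_{i>k}\|\delta^i\|)\ge1$ proves (9b). □

**Theorem 3.** Under Assumption 1, for any $\gamma>0$ and any initial point, the iterates of (5) satisfy $(x^k,z^k,\lambda^k)\to(x^\infty,x^\infty,\lambda^\infty)$ a.s., where $(x^\infty,\lambda^\infty)$ is a saddle point that may depend on the realisation. Moreover:

(i) $\text{obj}^k\to\text{obj}^*$ a.s.

(ii) $\lambda^k$ converges a.s. to an optimal dual variable, and hence to $\lambda^*$ if this is the only one.

(iii) $\|x^k-z^k\|\to0$ a.s.

*Remark 4.* Theorem 3 contains Theorem 3 of Pan and Cannon (2023). Conditions (a) and (b) follow from their Assumption 1, which also bounds the sum in (b) by a constant. Their proof treats the optimal dual variable as unique, by appeal to a constraint qualification. We do not need uniqueness, and Section 4 shows that it can fail.

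*Remark 5.* Condition (c) is implicit in their theorem, whose statement refers to an optimal dual variable and whose proof starts from a saddle point. In fact the former provides the latter. By (a) and (b), $\bar{\mathcal C}$ is non-empty, and it is bounded because it has the same recession cone as $\mathcal C^0$. The conjugate $F$ of $\bar f$ is therefore finite everywhere. If $G$ is the conjugate of $g$ and $\lambda^*$ minimises $F(-\lambda)+G(\lambda)$, the subdifferential sum rule gives a point $x^*\in\partial F(-\lambda^*)\cap\partial G(\lambda^*)$, which is equivalent to (4) (Rockafellar, 1970, Theorems 23.8 and 23.5).

**Proof.** We treat the iterates first and the objective values second.

*Part I (convergence of the iterates):* Apply Lemma 2 to any saddle point. By (9), the sequence $(z^k,\lambda^k)$ is bounded and $\sum_{k\ge1}\|s^k\|^2\le V^1$, so $s^k\to0$. Choose a subsequence along which $(z^k,\lambda^k)\to(x^\infty,\lambda^\infty)$. Along it, $x^{k+1}=z^k+s^k\to x^\infty$ and $\nu^k$ is bounded.

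Taking limits along this subsequence in $Ax^{k+1}\le b+D\hat p^k$ gives $x^\infty\in\bar{\mathcal C}$. Taking limits in (10a) then gives $-\lambda^\infty\in\partial\bar f(x^\infty)$. Since $g$ is lower semicontinuous, taking limits in $g(y)\ge g(z^k)+\lambda^{k\intercal}(y-z^k)$ gives $\lambda^\infty\in\partial g(x^\infty)$. Thus $(x^\infty,\lambda^\infty)$ is a saddle point.

Now apply Lemma 2 to this saddle point. Along the subsequence $e^k\to0$, and the exponential factor in (8) tends to $1$, so $V^k\to1$. Since $V^k$ is non-increasing, the whole sequence $V^k$ tends to $1$. By (9a), $z^k\to x^\infty$ and $\lambda^k\to\lambda^\infty$, and hence $x^{k+1}=z^k+s^k\to x^\infty$. This proves the first assertion, together with (ii) and (iii).

*Part II (convergence of the objective values):* The subgradient inequalities for $g$ at $x^\infty$ and at $z^k$ give

$$\lambda^{\infty\intercal}(z^k-x^\infty)\le g(z^k)-g(x^\infty)\le\lambda^{k\intercal}(z^k-x^\infty).$$

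Both bounds tend to zero. Since $\phi$ is continuous, $\text{obj}^k\to\phi(x^\infty)+g(x^\infty)=\text{obj}^*$, which is (i). □

## 4. ANALYTICAL STUDY

This section uses two small examples to examine the hypotheses and the method of proof.

*Example 1.* Let $n=m=1$, $\phi=0$, $\mathcal C(p)=\{p\}$, $\bar p=0$ and $g=\mathcal I_{\{0\}}$. Every $\lambda\in\mathbb R$ is an optimal dual variable, and (5) gives

$$x^{k+1}=\delta^k,\qquad z^{k+1}=0,\qquad\lambda^k=\lambda^0+\frac1\gamma\sum_{i<k}\delta^i.$$

Thus Assumption 1 does not imply uniqueness of the multiplier, and $\lambda^\infty$ can depend on the errors. The choice $\delta^k=1/(k+1)$ makes $\lambda^k$ diverge, so condition (b) cannot be weakened to $\delta^k\to0$.

*Example 2.* The proof applies to any convex $\phi:\mathbb R^n\to\mathbb R$. By the sum rule, each $\xi\in\partial f_p(x)$ can be written as $\zeta+\nu$, with $\zeta\in\partial\phi(x)$ and $\nu$ normal to $\mathcal C(p)$ at $x$. Then $\nu$ satisfies the hypothesis of (F) for the active rows, and Lemma 1 holds with $\zeta$ in place of $\nabla\phi(x)$. The remaining steps use only that $\phi$ is continuous and that its subgradients are bounded on $B_r(0)$, which is true of every finite convex function (Rockafellar, 1970, Theorems 10.1 and 24.7).

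Now take $\phi(x)=\|x\|$ on $\mathbb R^2$, $\mathcal C(p)=\{x\mid x_1=p,\ |x_2|\le1\}$ and $\gamma=1$. Then $\mathbf{prox}_{f_p}((0,1))=(p,t)$, where $t=0$ for $p=0$. For $p\ne0$, stationarity gives $t\in(0,1)$ with

$$t^3(2-t)=(1-t)^2p^2,$$

so $t\sim(p^2/2)^{1/3}$ as $p\to0$. The proximal point is not Lipschitz continuous in $p$, yet the proof of Theorem 3 still applies. The Lipschitz estimate on which the earlier arguments rest is therefore not concealed in Lemma 1.

## 5. CONCLUSIONS

This paper reproves the convergence theorem of Pan and Cannon under Assumption 1, using only Farkas' lemma and the optimality conditions of the ADMM subproblems. Estimation errors enter through a single perturbed subgradient inequality, and a weighted Lyapunov function reduces the rest to the argument for exact data. The same proof covers non-unique multipliers and any finite convex function in place of the quadratic.

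Two questions are left open here. The argument gives no rate of convergence for the iterates, and it would be useful to relate such a rate to that of the estimator. Lemma 1 also relies on $A$ being fixed, so uncertainty in the constraint matrix would require some other uniform bound on the multipliers $\mu$.
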